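# When Unbiased Is Not Enough: The Click Models That Allow Efficient Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Learning to Rank (OLTR) aims to replace relevance labels with clicks. Pairwise Differentiable Gradient Descent (PDGD) supports this aim with an unbiasedness guarantee: in expectation, the update for a document pair has the sign of the user's preference. We determine what such a guarantee achieves. For every finite click model, we characterize when a perfect large-margin linear ranker can be learned from clicks. With unlimited computation, this is possible if and only if some pairwise estimator is unbiased in the sense of PDGD. In polynomial time, it is possible if and only if some estimator has a stronger, *one-sided* property. A third condition determines whether polynomial-time learning can improve on random ranking at all. The computational lower bounds assume subexponential hardness of Learning with Errors and hold for learners of every form. In particular, under the perfect, navigational and informational click models used to evaluate OLTR, no polynomial-time method has a sublinear regret bound that is polynomial in the problem size. Under the position-based model with $G$ relevance grades, $G-1$ impressions per query are necessary and sufficient for such a method.

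## 1 Introduction

Learning to Rank (LTR) fits a scoring function to the preferences of users. With relevance labels, its basic case is easy. If a linear function orders the documents of every query correctly with margin $\gamma$, the Perceptron errs on only $O(1/\gamma^2)$ queries. Because labels are costly, OLTR tries to reach the same ranking quality from clicks, which are noisy and biased by position.

Oosterhuis and de Rijke [1] introduced PDGD for this purpose. It compares each displayed ranking with the ranking in which two documents are swapped. Under their user assumptions, the expected weight of a pair is positive, zero or negative according to whether the first document is better, equally good or worse. They left regret bounds open, and asked whether other pair weights would serve users better.

Behind both questions lies a broader one: once bias has been removed, are clicks as useful as labels? We divide it into three research questions.

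- **RQ1** For which click models can a perfect linear ranker be learned with unlimited computation?
- **RQ2** For which click models can it be learned in polynomial time?
- **RQ3** When it cannot, can a polynomial-time method at least improve on random ranking?

Each answer is a sign pattern that the mean of some pairwise estimator must have. On better, tied and worse pairs, the patterns are $(+,0,-)$ for RQ1, $(+,0,0)$ for RQ2, and additionally $(+,0,+)$ for RQ3. Each can be tested by a linear program.

The first pattern is the guarantee of PDGD, which is therefore exactly the right statistical notion. However, the three five-grade click models of [1] admit the first pattern and not the second. For these users, no choice of pair weights, exploration strategy or neural architecture gives an efficient no-regret method.

## 2 Related Work

### 2.1 Regret in online learning to rank

Dueling Bandit Gradient Descent [2] has a regret bound under a concave utility over rankers. BatchRank [3] and TopRank [4] allow broad classes of click models, but rank one fixed set of items. RecurRank [5] uses features and assumes that attractiveness is linear in them. PairRank [6] assumes a logistic model for pairwise feedback. In the last two results, the scoring function determines the numerical strength of the feedback. We assume only that it orders documents correctly, which is all that supervised LTR needs.

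### 2.2 Unbiased estimation from clicks

Joachims [7] inferred pairwise preferences from clicks, and FairPairs [8] debiased them by random swaps. Later estimators correct for examination [9] and trust bias [10]. Saito [11] gave an unbiased pairwise loss for binary relevance, which is an example of what we call one-sided. Oosterhuis [12] identified limits on the user behavior that existing families of estimators can debias. These works do not give lower bounds for arbitrary polynomial-time learners. Our answer to RQ1 is in the spirit of observability conditions in partial monitoring [13].

### 2.3 Learning halfspaces with noise

Halfspaces are efficiently learnable under uniform label noise [14], and invertible noise channels can be corrected in the loss [15]. Under Massart noise, where the flip probability varies up to a bound, efficient algorithms attain error close to that bound [16, 17, 18]. In particular, [17] beats random play in bandits whose rewards are linearly ordered with a fixed gap. Our update uses the margin rescaling of [17, 18].

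Doing substantially better under Massart noise is hard for statistical query algorithms [19, 20] and under Learning with Errors (LWE) [21]. Our Lemma 2 follows the strategy of [21]: rejection sampling, a mixture of periods, removal of boundary regions and a polynomial feature map. We prove it in full because we need one-sided noise together with a margin. The closest work in spirit is [22]. It proves statistical query hardness of multiclass classification for noise matrices in which one row is a mixture of the others.

What we add is a set of matching necessary and sufficient conditions that covers every finite click model. To our knowledge, no such classification was known.

## 3 Method

Section 3.1 defines the setting and Section 3.2 states the classification. Sections 3.3 and 3.4 give the learners. Table 1 collects the notation.

**Table 1: Notation.**

| Notation | Description |
|---|---|
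| $x_k$, $r_k$ | features and relevance grade of document $k$ |
| $\sigma=(g,h,u)$ | state of a pair: two grades and a user type |
| $\bar\sigma=(h,g,u)$ | the reversed state |
| $\Sigma_+,\Sigma_0,\Sigma_-$ | states with $g>h$, $g=h$, $g<h$ |
| $\Phi(\sigma)$ | outcome distribution of the pair experiment |
| $\hat V$, $V$ | an estimator and its mean |
| $N$, $T$ | instance size and number of rounds |

### 3.1 Setting

Fix grades $0,\dots,G-1$ with $G\ge2$, a page with at least two slots, a finite set of user types and a finite set of feedback values. A *click model* specifies a distribution over feedback, with rational probabilities, for each user type and each assignment of grades to slots. Slots may be left empty. We assume nothing else about it. Constants may depend on the click model.

A *query* consists of a user type $u$ and $\ell$ documents, where $2\le\ell\le L$. Document $k$ has features $x_k$ in the unit ball of $\mathbb R^d$ and a grade $r_k$. An *instance* is a distribution over queries for which some unit vector $\theta^*$ satisfies, almost surely,

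$$r_k>r_l\ \Longrightarrow\ \theta^*\cdot(x_k-x_l)\ge\gamma. \tag{1}$$

It has *size* $N$ if $d$, $L$, $1/\gamma$ and the bit length of each feature are at most $N$.

The learner knows $N$ and $T$. In round $t$ it sees the features of an independent query and outputs a ranking $R_t$ of the documents. It then chooses a *display*, which assigns distinct documents to some of the slots, and observes the feedback. Grades and user types stay hidden. A round is *exploratory* if the display is not the top of $R_t$. The regret is

$$\mathrm{Reg}=E\sum_{t=1}^T\big|\{(k,l): r_k>r_l \text{ and } R_t \text{ ranks } l \text{ above } k\}\big|.$$

Call a quantity *sublinear* if, for some constant $C$, it is at most $CN^CT^{1-1/C}$ on all instances. A learner is *no-regret* if its regret and its expected number of exploratory rounds are sublinear. It is *efficient* if it runs in time polynomial in $N$ and $T$. Our lower bounds hold even if exploration is free, the click model is known, and rankings need not come from a linear model.

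### 3.2 Three kinds of unbiasedness

The *pair experiment* takes an ordered pair of documents. It chooses uniformly among all displays that contain no other document, including those that omit one or both. Its outcome $o$ consists of the display and the feedback. The distribution $\Phi(\sigma)$ of the outcome depends only on the state $\sigma$ of the pair. We extend $\Phi$ linearly to signed measures on states.

An *estimator* is a rational-valued function $\hat V(o)$. Its mean under $\Phi(\sigma)$ is $V(\sigma)$. Let $\bar o$ be the outcome $o$ with the names of the two documents exchanged. The *reversed* estimator $o\mapsto\hat V(\bar o)$ has mean $V(\bar\sigma)$.

**Table 2: Three kinds of estimator, defined by their means.**

| Estimator | on $\Sigma_+$ | on $\Sigma_0$ | on $\Sigma_-$ |
|---|---|---|---|
| sign-unbiased, $\hat A$ | $>0$ | $=0$ | $<0$ |
| one-sided, $\hat W$ | $>0$ | $=0$ | $=0$ |
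| tie-detecting, $\hat S$ | $>0$ | $=0$ | $>0$ |

By subtracting or adding the reversed estimator, we always take $A(\bar\sigma)=-A(\sigma)$ and $S(\bar\sigma)=S(\sigma)$. The same two operations turn a one-sided estimator into the other two kinds.

On a query with two documents, the weighting of PDGD gives both orders the same total weight. Its unbiasedness theorem then says that the click difference, summed over the two orders, is sign-unbiased.

For RQ3, fix a sign-unbiased estimator. Let $\mathrm{Reg}_A$ be the regret in which a misordered pair costs $|A|$, for instance the difference between its documents' click probabilities in the top slot. Let $\mathrm{Rand}_A$ be this regret for uniformly random rankings. A learner *beats chance* if it explores sublinearly and, for some constant $c>0$, the quantity $\mathrm{Reg}_A-(1-c)\mathrm{Rand}_A$ is sublinear.

**Theorem 1.** *For every click model:*

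- **(a)** *A no-regret learner exists if and only if a sign-unbiased estimator exists.*
- **(b)** *An efficient no-regret learner exists if and only if a one-sided estimator exists.*
- **(c)** *Given any sign-unbiased estimator, an efficient learner that beats chance exists if and only if a tie-detecting estimator exists.*

*The "only if" parts of (b) and (c) use Assumption 1. Everything else is unconditional.*

**Assumption 1 (LWE [23]).** Let $q=2n^4$ and let $s$ be uniform in $\{0,1\}^n$. An LWE sample is $(a,\,a\cdot s+e \bmod q)$. Here $a$ is uniform in $\mathbb Z_q^n$, and $e$ is a discrete Gaussian of width $n^2$ truncated to $|e|\le n^3$. No algorithm running in time $n^{O(\sqrt n)}$ distinguishes a source of such samples from a source of uniform samples with constant advantage for all large $n$.

Binary secrets are as hard as uniform secrets, up to a logarithmic factor in the dimension and a polynomial factor in the noise [24, 25]. The hardness result of [21] assumes security against time $2^{n^\beta}$ for every $\beta<1$. A single $\beta>1/2$ suffices here.

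### 3.3 Rescaled pairwise gradient descent

Algorithm 1 ranks by a linear model and occasionally runs a pair experiment. It then takes a gradient step on $\hat V(o)\log(\gamma+\theta\cdot(x_k-x_l))$, scaled by the number of pairs. We ignore rounding, which is negligible with polynomially many bits.

**Algorithm 1.**

1. **Input:** an estimator with $|\hat V|\le1$. Set $\theta_1=0$ and $\eta=\gamma/(L^2T^{1/3})$. For $t=1,\dots,T$, perform Lines 2–5.
2. Sort the documents by $\theta_t\cdot x$, breaking ties by index, to obtain $R_t$.
3. With probability $1-T^{-1/3}$, display the top of $R_t$ and set $g_t=0$.
4. Otherwise, choose uniformly a pair $(k,l)$ with $k$ above $l$, run the pair experiment, and set
$$g_t=\binom{\ell}{2}\,\hat V(o)\,\frac{x_k-x_l}{\gamma+\theta_t\cdot(x_k-x_l)}.$$
5. Let $\theta_{t+1}$ be the projection of $\theta_t+\eta g_t$ onto the unit ball.

**Theorem 2.** *If $V\ge0$ on $\Sigma_+$, $V=0$ on $\Sigma_0$ and $V\le0$ on $\Sigma_-$, then Algorithm 1 satisfies*

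$$E\sum_{t=1}^T\ \sum_{k\text{ above }l\text{ in }R_t}-V(r_k,r_l,u)\ \le\ \frac{L^2T^{2/3}}{\gamma}. \tag{2}$$

*Proof.* Take $k$ above $l$, with state $\sigma$. Put $z=x_k-x_l$ and $m=\theta_t\cdot z\ge0$. By (1), the ratio $(\theta^*\cdot z-m)/(\gamma+m)$ is at least $-1$ on $\Sigma_+$ and at most $-1$ on $\Sigma_-$. So in every state,

$$V(\sigma)\,\frac{(\theta^*-\theta_t)\cdot z}{\gamma+m}\ \ge\ -V(\sigma).$$

Hence $E\sum_t g_t\cdot(\theta^*-\theta_t)$ is at least $T^{-1/3}$ times the left side of (2).

As usual for projected gradient steps [26],

$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\eta\,g_t\cdot(\theta^*-\theta_t)+\eta^2\|g_t\|^2.$$

We have $\|g_t\|\le L^2/\gamma$, and the expected number of experiments is $T^{2/3}$. Summing over $t$ gives

$$E\sum_t g_t\cdot(\theta^*-\theta_t)\le\frac1{2\eta}+\frac{\eta\,T^{2/3}L^4}{2\gamma^2}=\frac{L^2T^{1/3}}{\gamma}.$$

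The two bounds together give (2). ∎

*Sufficiency in Theorem 1(b).* Let $\hat W$ be one-sided, scaled so that $|\hat W|\le1$, and use $\hat V(o)=-\hat W(\bar o)$. Then $-V$ is at least a positive constant on misordered pairs and zero on all others. Thus $\mathrm{Reg}=O(L^2T^{2/3}/\gamma)$, independently of the dimension.

*Sufficiency in Theorem 1(c).* Scale $\hat S$ so that $S\le|A|$. There are finitely many states, so $S\ge c|A|$ for some $c>0$. Run Algorithm 1 with a positive multiple of $\hat A-\hat S$. With all sums taken as in (2),

$$\mathrm{Reg}_A=\tfrac12E\sum(|A|-A)\le\tfrac12E\sum(|A|-S)+O\!\left(\frac{L^2T^{2/3}}{\gamma}\right)\le(1-c)\,\mathrm{Rand}_A+O\!\left(\frac{L^2T^{2/3}}{\gamma}\right).$$

One-sided estimators also apply beyond linear models. Multiplying the gradient of any pairwise loss by $\hat W(o)$ gives an unbiased gradient of the supervised loss in which each true preference has weight $W>0$. Tied and reversed pairs contribute nothing in expectation.

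### 3.4 Learning without knowing the click model

PDGD does not need to know the click model. The next theorem shows that such knowledge is not needed here either. It also proves sufficiency in Theorem 1(a).

**Theorem 3.** *Given only the outcome set and a sign-unbiased estimator $\hat A$, there is a no-regret learner. If the click model also has a one-sided estimator, there is an efficient no-regret learner that uses the same information.*

*Proof.* In each of the first $T_0=\lceil T^{2/3}\rceil$ rounds, run the pair experiment on a uniformly chosen pair of indices $k<l$. With $\operatorname{sgn}(0)=1$, define

$$J(\theta)=E\sum_{k<l}A(r_k,r_l,u)\operatorname{sgn}(\theta\cdot(x_k-x_l)).$$

Then $J(\theta^*)-J(\theta)=2\,\mathrm{err}(\theta)$, where $\mathrm{err}(\theta)$ is the expected $|A|$-weight of the pairs that $\theta$ misorders in one query.

Let $\hat J(\theta)$ be the average of $\binom\ell2\hat A(o)\operatorname{sgn}(\theta\cdot(x_k-x_l))$ over the experiments. Its mean is $J(\theta)$. Linear functions induce at most $(T_0+1)^d$ sign patterns on the sample. Symmetrization and the finite class bound [27, Chapter 26] therefore give

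$$E\sup_\theta|\hat J-J|=O\big(L^2\sqrt{d\log(2T)/T_0}\big).$$

In the remaining rounds, rank by a maximizer $\hat\theta$ of $\hat J$ over a set $\Theta$. Even if $\Theta$ depends on the data,

$$\mathrm{err}(\hat\theta)\le\min_\Theta\mathrm{err}+\sup_\theta|\hat J-J|.$$

Taking $\Theta$ to be the unit ball proves the first claim.

For the second claim, consider every estimator whose values are multiples of $1/T$ in $[-1,1]$. There are polynomially many, since the outcome set is fixed. For each one, run the updates of Algorithm 1 on all $T_0$ experiments with $\eta=\gamma/(L^2\sqrt{T_0})$. When a run ranks $l$ above $k$, it uses the pair $(l,k)$ and the outcome $\bar o$. Let $\Theta$ contain all iterates of all runs.

One of these estimators is within $1/T$ of $-\hat W(\bar o)$. At any iterate, this discrepancy changes $g_t\cdot(\theta^*-\theta_t)$ by at most $2L^2/(\gamma T)$. By the proof of Theorem 2, the iterates of that run misorder $O(L^2\sqrt{T_0}/\gamma)$ pairs in expectation over the $T_0$ queries. Each iterate is independent of the query it ranks, so $E\min_\Theta\mathrm{err}=O(L^2/(\gamma\sqrt{T_0}))$. The total regret is $O\big(L^2T^{2/3}(1/\gamma+\sqrt{d\log(2T)})\big)$. ∎

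## 4 Lower Bounds

A missing estimator means that certain mixtures of preferences produce identical clicks. We first find these mixtures, and then use them to hide an LWE secret in an instance that satisfies (1) exactly.

### 4.1 Indistinguishable preferences

For a measure $\mu$ on states, let $\bar\mu$ be its image under reversal.

**Lemma 1.** *In each of the following cases there is a rational probability distribution $\mu$ on $\Sigma_+$ with the stated property.*

- **(a)** *If no sign-unbiased estimator exists, then $\Phi(\mu)=\Phi(\bar\mu)$.*
- **(b)** *If no one-sided estimator exists, then $\Phi(\mu)=\Phi(\xi)$ for a signed measure $\xi$ on $\Sigma_0\cup\Sigma_-$ of total mass 1.*
- **(c)** *If no tie-detecting estimator exists, then $\Phi(\mu+\bar\mu)=\Phi(\xi)$ for a signed measure $\xi$ on $\Sigma_0$ of total mass 2.*

*Proof.* We use Gordan's alternative. Given finitely many rational vectors and a rational subspace, either some rational linear functional vanishes on the subspace and is positive on all the vectors, or a rational convex combination of the vectors lies in the subspace. Apply it as follows, with $\sigma$ ranging over $\Sigma_+$.

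(a) Use the vectors $\Phi(\sigma)-\Phi(\bar\sigma)$ and the zero subspace. Such a functional, minus its reverse, would be sign-unbiased.

(b) Use the vectors $\Phi(\sigma)$ and the span of $\Phi(\Sigma_0\cup\Sigma_-)$. Such a functional would be one-sided.

(c) Use the vectors $\Phi(\sigma)+\Phi(\bar\sigma)$ and the span of $\Phi(\Sigma_0)$. Such a functional, plus its reverse, would be tie-detecting.

The total masses follow by summing over outcomes. ∎

The pair experiment includes every display of a two-document query. So two state distributions with the same image under $\Phi$ give the same feedback distribution, whatever the learner displays.

*Necessity in Theorem 1(a).* Give two documents the one-dimensional features $1$ and $0$. Draw the state from $\mu$ in one instance and from $\bar\mu$ in another. Condition (1) holds with $\theta^*=1$ and $\theta^*=-1$, respectively. The learner behaves identically on both instances, but their correct orders are opposite. Thus $\mathrm{Reg}\ge T/2$ on one of them. This answers RQ1.

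### 4.2 Hard examples

**Lemma 2.** *Fix a rational $p\in(0,1/4]$. For all large $n$ there is $N=n^{O(\sqrt n)}$ with the following property. For each nonzero $s\in\{0,1\}^n$ there are a unit vector $\theta_s$ and a distribution $D_s$ over pairs $(z,y)$. Here $y\in\{0,1\}$, and $z$ lies in the unit ball with dimension and bit length at most $N$. Write $B=\{z:\theta_s\cdot z>0\}$ and $\pi(z)=P(y=1\mid z)$. Then:*

1. *$|\theta_s\cdot z|\ge1/N$ almost surely.*
2. *$\pi(z)=1$ on $B$, and $\pi(z)\le p$ outside $B$.*
3. *$P(B)\ge p/480$ and $P(y=1)\le p$.*
4. *Fix $j\ge1$, $\epsilon>0$ and $H:\{0,1\}^j\to\{-1,0,1\}$. Consider any algorithm that runs in time polynomial in $N$, receives examples from $D_s$ and the features of $j$ further examples, and outputs $\hat y\in\{-1,0,1\}$. Let $y_1,\dots,y_j$ be the hidden labels. Under Assumption 1, for infinitely many $n$ some nonzero $s$ has $\operatorname{Cov}(\hat y,H(y_1,\dots,y_j))<\epsilon$.*

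*Proof.* Write $\|v\|_{\mathbb Z}$ for the distance from $v$ to the nearest integer. Set

$$M=n^2,\qquad Q=2n^2,\qquad \omega=1/n,\qquad \delta=\lfloor n^{3/2}/10\rfloor/M,$$

so that $q=MQ$. For $x\in X=\{-n^2,\dots,n^2-1\}^n$, put $v(x)=x\cdot s/Q$. Then $|v(x)|\le n/2$.

*Step 1: changing the period.* For an integer $m\in[(1-\delta)M,M]$, define $\mathrm{Draw}(m)$ as follows. Take samples $(a,b)$, with $a$ represented in $[-n^4,n^4)^n$, until $a\in[-mn^2,mn^2)^n$. Each attempt succeeds with probability $(m/M)^n\ge e^{-\sqrt n}$. Return $x=\lfloor a/m\rfloor$, taken coordinatewise, and $\zeta=b/q \bmod 1$.

The vector $x$ is exactly uniform on $X$, for every $m$. For LWE samples,

$$\|\zeta-(m/M)\,v(x)\|_{\mathbb Z}\le(nM+n^3)/q=\omega. \tag{3}$$

For uniform samples, $\zeta$ is independent of $x$ and uniform on the multiples of $1/q$. Its marginal is also uniform for LWE samples when $m=M$ and $s\ne0$.

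*Step 2: the sampler.* For $\rho\le0.3$, define

$$I(\rho)=\{v\in\mathbb R:\|\lambda v\|_{\mathbb Z}<\rho\text{ for all }\lambda\in[1-\delta,1]\}.$$

For $v\in I(\rho)$, the segment from $(1-\delta)v$ to $v$ stays near a single integer. So $I(\rho)$ is the union over integers $i$ of the intervals

$$\{v:|v-i|<\rho,\ |(1-\delta)v-i|<\rho\}.$$

Their points satisfy $\delta|v|<2\rho$, so only $|i|\le1/\delta$ contributes.

Put $\rho_\pm=1/4\pm\omega$. Let $\mathcal E$ consist of the $O(\sqrt n)$ numbers $i\pm1/4$ and $(i\pm1/4)/(1-\delta)$ with $|i|\le1/\delta$. Every point of $I(\rho_+)\setminus I(\rho_-)$ is within $2\omega$ of $\mathcal E$.

Let $\beta=p/60$. Repeat the following trial until it accepts, and output $(x,y)$.

- With probability $\beta$, set $y=1$ and call $\mathrm{Draw}(M)$. Accept if $\|\zeta-c\|_{\mathbb Z}>3\omega$ for all $c\in\mathcal E$.
- Otherwise set $y=0$. With probability $1/3$ each, let $m$ be $M$, $(1-\delta)M$, or a uniform integer in $[(1-\delta)M,M]$. Call $\mathrm{Draw}(m)$. Accept if $\|\zeta\|_{\mathbb Z}\ge1/4$.

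The sampler does not use $s$. Let $f_y(x)$ be the acceptance probability given $x$ and $y$. The outputs $(x,1)$ and $(x,0)$ have probabilities proportional to $\beta f_1(x)$ and $(1-\beta)f_0(x)$. For uniform samples both functions are constant, so $y$ is independent of $x$.

*Step 3: the labels.* For LWE samples there are three cases for $v=v(x)$.

If $v\in I(\rho_-)$, then (3) gives $f_0(x)=0$.

If $v\in I(\rho_+)\setminus I(\rho_-)$, then (3) gives $f_1(x)=0$.

If $v\notin I(\rho_+)$, we claim that $f_0(x)\ge1/30$. By (3), every $m$ with $\|mv/M\|_{\mathbb Z}\ge\rho_+$ leads to acceptance. If either extreme value of $m$ has this property, then $f_0(x)\ge1/3$.

Otherwise, $(1-\delta)v$ and $v$ are each within $\rho_+$ of an integer. These integers differ by some $k\ge1$, because $v\notin I(\rho_+)$. The segment between the two points has length at most $2k$. It contains $k$ disjoint intervals of length at least $0.4$ on which $\|\cdot\|_{\mathbb Z}\ge\rho_+$. The points $mv/M$ cross the segment with spacing $\Delta=|v|/M\le0.1$. There are at most $3k/\Delta$ of them, and at least $0.3k/\Delta$ lie in those intervals. So a uniform $m$ is accepted with probability at least $1/10$, which proves the claim.

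Let $B_0=\{x:v(x)\in I(\rho_-)\}$. The three cases show that $P(y=1\mid x)=1$ on $B_0$, and that it is at most $30\beta/(1-\beta)\le p$ elsewhere.

*Step 4: the masses.* Let $x$ be uniform. Since $s\neq0$, $v(x)$ modulo 1 is uniform on the multiples of $1/Q$. So $\|v\|_{\mathbb Z}\le1/8$ with probability at least $1/4-o(1)$. Also $Ev^2\le n/10$, so $|v|>\sqrt n$ with probability at most $1/10$.

If $\|v\|_{\mathbb Z}\le1/8$ and $|v|\le\sqrt n$, then $\|\lambda v\|_{\mathbb Z}\le1/8+1/10<\rho_-$ for all $\lambda\in[1-\delta,1]$. Hence $B_0$ has uniform measure at least $0.15-o(1)$. A trial with $y=1$ rejects with probability $O(|\mathcal E|\omega)=o(1)$. The output therefore lies in $B_0$ with probability at least $\beta/8=p/480$.

A trial accepts with probability at least $(1-\beta)\cdot\frac13\cdot(\frac12-o(1))\ge1/8$, for uniform samples as well. Thus $P(y=1)\le8\beta\le p$, and one output takes expected time $e^{O(\sqrt n)}$.

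*Step 5: linear features.* Membership in $B_0$ depends only on the integer $x\cdot s\in[-n^3,n^3]$. It changes at most $D=2(2\lfloor1/\delta\rfloor+1)=O(\sqrt n)$ times as this integer increases. For each change between $k$ and $k+1$, take the factor $2x\cdot s-(2k+1)$. Add factors equal to 1 until there are $D$.

With a suitable sign, the product of these factors is at least $1$ on $B_0$ and at most $-1$ elsewhere. Each factor is the inner product of $(1,x)$ with a vector of norm at most $3n^3$. Let $\theta_s$ be the normalized tensor product of these vectors, with the same sign, and set

$$z=\big((1,x)/n^3\big)^{\otimes D},\qquad N=(3n^6)^D.$$

Then $\|z\|\le1$ and $|\theta_s\cdot z|\ge1/N$. Moreover, $z$ determines $x$, and $z\in B$ exactly when $x\in B_0$. This proves properties 1–3.

*Step 6: unpredictability.* Given an unknown source, generate examples with the sampler and run the algorithm of property 4. Generate another $j$ examples, with labels $y'$. Answer "LWE" with probability

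$$\tfrac12+\tfrac14\,\hat y\,\big(H(y_1,\dots,y_j)-H(y'_1,\dots,y'_j)\big).$$

For uniform samples, the hidden labels are independent of everything the algorithm saw, so the answer is "LWE" with probability $1/2$. For a nonzero secret, the probability is $1/2+\operatorname{Cov}(\hat y,H)/4$.

In both cases the expected time is $n^{O(\sqrt n)}$. Stopping at $n$ times this bound changes the probabilities by at most $1/n$. The zero secret has probability $2^{-n}$. If property 4 failed, the advantage would be at least $\epsilon/4-o(1)$ for all large $n$, contradicting Assumption 1. ∎

### 4.3 Linear regret without a one-sided estimator

**Theorem 4.** *Suppose that Assumption 1 holds and no one-sided estimator exists. There is $c>0$, depending only on the click model, with the following property. For every efficient learner and every integer $K\ge1$, there are instances of arbitrarily large size $N$ on which $\mathrm{Reg}\ge cT$ at $T=N^K$.*

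*Proof.* Take $\mu_1=\mu$ and $\xi$ from Lemma 1(b). Let $\mu_0$ be uniform on $\Sigma_0\cup\Sigma_-$. Choose $p$ in Lemma 2 so small that

$$(1-\pi)\mu_0+\pi\xi\ \ge\ \mu_0/2\qquad\text{for all }\pi\in[0,p]. \tag{4}$$

The left side is then a probability distribution.

*The instance.* Draw $z$ from $D_s$ and give two documents the features $z$ and $0$. If $z\in B$, draw the state from $\mu_1$. Otherwise draw it from $(1-\pi(z))\mu_0+\pi(z)\xi$. The first document is strictly better on $B$ and never better outside $B$. So (1) holds with $\theta_s$ and $\gamma=1/N$.

*The simulation.* Given an example $(z,y)$, present the same features, draw a state from $\mu_y$, and generate feedback from the click model. Conditionally on $z$, this state has distribution $(1-\pi(z))\mu_0+\pi(z)\mu_1$. Its image under $\Phi$ is the same as in the instance, because $\Phi(\mu_1)=\Phi(\xi)$. The simulated grades may violate (1), but the learner's observations have exactly the right distribution.

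*The predictor.* Choose $t$ uniformly from $\{1,\dots,T\}$, simulate $t-1$ rounds, and present a fresh $z$. Output $\hat y=1$ if the learner ranks the first document first, and $\hat y=0$ otherwise.

Let $\varepsilon_0=P(\hat y\ne\mathbf 1_B(z))$ and $\bar\pi=P(y=1)\le1/4$. Then

$$\operatorname{Cov}(\hat y,y)=E[\hat y(y-\bar\pi)]\ge P(B)(1-\bar\pi)-\varepsilon_0\ge p/640-\varepsilon_0.$$

By property 4, for infinitely many $n$ some $s$ has $\varepsilon_0>p/1280$.

In the instance, a disagreement on $B$ always misorders the pair. By (4), a disagreement outside $B$ misorders it with probability at least $\mu_0(\Sigma_-)/2$. Hence $\mathrm{Reg}/T\ge\mu_0(\Sigma_-)\,p/2560$. ∎

For $K>C^2$, the bound $CN^CT^{1-1/C}$ is $o(T)$ at $T=N^K$. Theorem 4 therefore proves necessity in Theorem 1(b) and answers RQ2.

The theorem also holds for full pages if the click model treats an empty slot like a document of grade 0. Give the two documents the features $(z,1)/2$ and $(0,1)/2$. Add any fixed number of grade-0 documents with features $(0,-1)/2$. The vector $(\theta_s,1)/\sqrt2$ satisfies (1) with margin $1/(3N)$, and the simulation is unchanged. Whenever the two original documents are misordered, the unique best document is not ranked first. So the average loss in NDCG is also bounded below by a constant.

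### 4.4 No better than chance without a tie-detecting estimator

**Theorem 5.** *Suppose that Assumption 1 holds, $\hat A$ is sign-unbiased, and no tie-detecting estimator exists. For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. For every efficient learner and every integer $K\ge1$, there are instances of arbitrarily large size $N'$ on which, at $T=(N')^K$,*

$$\mathrm{Reg}_A\ge(1-\epsilon)\,\mathrm{Rand}_A\qquad\text{and}\qquad\mathrm{Rand}_A\ge c_\epsilon T.$$

*Proof.* We first amplify Lemma 2 by the standard device of taking parities. Use $p=1/4$, and put

$$m_1=E[1-2y]\ge\tfrac12,\qquad m_2=E|1-2\pi(z)|=m_1+2P(B)\le1.$$

Then $m_1/m_2\le959/960$. Choose $j$ with $(959/960)^j\le\epsilon/2$. For $j$ independent examples, define

$$Z=z_1\otimes\dots\otimes z_j,\qquad Y=\prod_i(1-2y_i),\qquad f=\prod_i(1-2\pi(z_i)).$$

Then $f=E[Y\mid z_1,\dots,z_j]$, $E|f|=m_2^j\ge2^{-j}$, and $0\le EY\le(\epsilon/2)E|f|$. Moreover, $(-\theta_s)^{\otimes j}\cdot Z$ has the sign of $f$ and magnitude at least $N^{-j}$.

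Take $\mu$ and $\xi$ from Lemma 1(c), and let $\tau$ be uniform on $\Sigma_0$. Choose a rational $\beta\in(0,1)$ with $\beta|\xi|/2\le(1-\beta)\tau$ pointwise.

*The instance.* Give two documents the features $Z$ and $0$. If $f>0$, draw the state from

$$\beta|f|\,\mu+\tfrac\beta2(1-|f|)\,\xi+(1-\beta)\,\tau.$$

If $f<0$, replace $\mu$ by $\bar\mu$. These are probability distributions, and every strict preference has the sign of $f$. So this is an instance of size $N'=N^j$.

*The simulation.* Draw the state from $\beta\mu+(1-\beta)\tau$ if $Y=1$, and from $\beta\bar\mu+(1-\beta)\tau$ if $Y=-1$. Given $z_1,\dots,z_j$ with $f>0$, the state has distribution

$$\beta f\mu+\tfrac\beta2(1-f)(\mu+\bar\mu)+(1-\beta)\tau.$$

By Lemma 1(c), its image under $\Phi$ is the same as in the instance. The case $f<0$ is symmetric.

*The predictor.* Proceed as in Theorem 4, but output $\hat y=1$ or $\hat y=-1$ according to whether the first document is ranked first. With $\bar A=E_\mu A>0$,

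$$\frac{\mathrm{Rand}_A}{T}=\frac{\beta\bar A}{2}E|f|,\qquad\frac{\mathrm{Reg}_A}{T}=\frac{\beta\bar A}{2}\big(E|f|-E[\hat yf]\big).$$

By property 4, for infinitely many $n$ some $s$ has $\operatorname{Cov}(\hat y,Y)<\epsilon2^{-j-1}$. For this $s$,

$$E[\hat yf]=E[\hat yY]\le\operatorname{Cov}(\hat y,Y)+EY\le\epsilon\,E|f|.$$

The theorem follows with $c_\epsilon=\beta\bar A\,2^{-j-1}$. ∎

If a learner beat chance with constant $c$, taking $\epsilon=c/2$ and $K$ large would contradict Theorem 5. This answers RQ3 and completes the proof of Theorem 1.

## 5 Results and Analysis

We now apply Theorem 1 to commonly used click models. Table 3 summarizes the outcome.

**Table 3: What a polynomial-time learner can guarantee.** Every model listed is learnable with unlimited computation.

| Click model | No regret | Beats chance |
|---|---|---|
| Position-based, $G$ grades, at least $G-1$ impressions per query | yes | yes |
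| Position-based, between 2 and $G-2$ impressions | no | yes |
| Position-based, $G\ge3$, one impression | no | no |
| Perfect, navigational or informational [1], empty slots skipped | no | no |
| Position-based, $G=2$, one impression, two hidden noise levels | no | no |

### 5.1 Independent reactions

Consider a single user type. Suppose that each displayed document of grade $g$ independently draws a *reaction* from a distribution $\nu_g$ on a finite set. Suppose also that feedback is a randomized function of the slots and reactions. The mean of every estimator is then bilinear in $(\nu_g,\nu_h)$.

**Lemma 3.** *If the $\nu_g$ are linearly dependent, no one-sided estimator exists. If one of them is a convex combination of the others, no tie-detecting estimator exists.*

*Proof.* Let $\sum_gc_g\nu_g=0$, and let $k$ be the largest index with $c_k\ne0$. Then $k\ge1$. A one-sided estimator would give
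$$0=\sum_gc_gW(g,k-1)=c_kW(k,k-1)\ne0.$$

If $\nu_g=\sum_{h\ne g}c_h\nu_h$ is a convex combination, a tie-detecting estimator would give $0=S(g,g)=\sum_{h\ne g}c_hS(g,h)>0$. ∎

### 5.2 The position-based model

Let a document of grade $g$ in slot $i$ be clicked independently with probability $\chi_i\alpha_g$, where $\chi_1,\chi_2>0$ and $\alpha_0<\dots<\alpha_{G-1}$. Let each round consist of $m$ independent impressions of the same display.

**Corollary 1.** *Under Assumption 1, efficient no-regret learning is possible exactly when $m\ge G-1$. An efficient learner can beat chance exactly when $m\ge2$ or $G=2$.*

*Proof.* For $j\le m$, the product of the clicks in slot $i$ over $j$ impressions has mean $\chi_i^j\alpha_g^j$. So every rational polynomial in $(\alpha_g,\alpha_h)$ of degree at most $m$ in each variable is the mean of an estimator. This includes $\alpha_g-\alpha_h$, and for $m\ge2$ it includes $(\alpha_g-\alpha_h)^2$. For $m\ge G-1$, interpolation gives the indicator of $g>h$.

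Conversely, take $\nu_g=\mathrm{Bernoulli}(\alpha_g)^{\otimes m}$, which records in which impressions the document is attractive. These distributions lie in the $(m+1)$-dimensional space of exchangeable measures, so they are dependent if $m<G-1$. If $m=1$ and $G\ge3$, then $\nu_1$ is a mixture of $\nu_0$ and $\nu_2$. Lemma 3 applies in both cases. ∎

These estimators use only the top two slots, so the rest of the page can be filled as usual. With five grades, one impression per query gives no guarantee beyond chance. Two or three give a constant-factor improvement, and four give vanishing average regret.

### 5.3 Cascading click models

In the simulations of [1], the user reads from the top, clicks with probability $\alpha_g$, and stops after a click with probability $s_g$:

| Model | $\alpha_0,\dots,\alpha_4$ | $s_0,\dots,s_4$ |
|---|---|---|
| perfect | 0, .2, .4, .8, 1 | 0, 0, 0, 0, 0 |
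| navigational | .05, .3, .5, .7, .95 | .2, .3, .5, .7, .9 |
| informational | .4, .6, .7, .8, .9 | .1, .2, .3, .4, .5 |

**Corollary 2.** *Each of these models has a no-regret learner. Under Assumption 1, none has an efficient one, whether empty slots are skipped or act as grade-0 documents. If they are skipped, no efficient learner beats chance.*

*Proof.* Clicks in the top slot give an estimator with mean $\alpha_g-\alpha_h$, which is sign-unbiased. There are three reactions: no click, click and continue, and click and stop. The five distributions $\nu_g$ are therefore dependent, and Lemma 3 rules out a one-sided estimator.

Now let empty slots be skipped. Listing the click patterns on at most two documents shows that every mean is a linear combination of

$$1,\quad\alpha_g,\quad\alpha_h,\quad\alpha_g\alpha_h,\quad\alpha_g\alpha_hs_g,\quad\alpha_g\alpha_hs_h.$$

For the perfect model the last two functions vanish. For the other two models, $\alpha_g^2s_g$ is not a quadratic polynomial in $\alpha_g$:

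- In the informational model, it equals the cubic $\alpha^3-0.4\alpha^2$ at four distinct points.
- In the navigational model, grades 1–3 force the quadratic $\alpha^3-(\alpha-.3)(\alpha-.5)(\alpha-.7)$. At grade 0 this equals $.07325$, whereas $\alpha_0^2s_0=.0005$.

So in all three models, a mean that vanishes on ties has the form $c(\alpha_g-\alpha_h)+c'\alpha_g\alpha_h(s_g-s_h)$. This is antisymmetric, so it cannot be tie-detecting. ∎

PDGD is an efficient learner whenever its model and pair weights can be evaluated in polynomial time. Corollary 2 thus rules out a sublinear regret bound, polynomial in the instance size, for PDGD and all such variants under these users.

### 5.4 Mixed user populations

Take the position-based model with binary relevance and one impression. Let two hidden user types share their examination probabilities but have different pairs $(\alpha_0,\alpha_1)$. Every mean is a linear combination of $1$, the two attractiveness values and their product. At least three distinct attractiveness values occur on ties. A mean that vanishes on ties is therefore a multiple of the difference in attractiveness, and no efficient learner beats chance.

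Variation in examination alone can be harmless. Suppose that users always examine the top slot and click an examined document exactly when it is relevant. After skipping the top slot, let them examine the second with any positive, user-dependent probability. The event "the first document is clicked in slot 2 and the second is skipped in slot 1" is then one-sided. This is the click-over-skipped-above rule of Joachims [7].

## 6 Conclusion

We have classified finite click models by what can be learned from them when a perfect large-margin linear ranker exists. The sign guarantee of PDGD characterizes learning with unlimited computation. Under LWE, efficient learning is characterized by a one-sided estimator, and efficient improvement over chance by an additional tie-detecting estimator. For the standard five-grade users, clicks contain enough information to recover the ranker, but no polynomial-time method can always extract it. Repeated impressions can remove this obstacle.

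The results have limits. The computational lower bounds are conditional and concern worst-case feature distributions, so they do not conflict with the performance of PDGD on benchmarks. For arbitrary click models, our learners need to show pages with at most two documents on a vanishing fraction of rounds. We do not claim that the rate $T^{2/3}$ is optimal for each model.

Future work could determine the best approximation factor for models that allow beating chance but not vanishing regret. It could also classify arbitrary click models when every page must be full, and identify which properties of real feature distributions exclude the hard instances.

## References

[1] H. Oosterhuis and M. de Rijke. Differentiable unbiased online learning to rank. CIKM, 2018.

[2] Y. Yue and T. Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. ICML, 2009.

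[3] M. Zoghi, T. Tunys, M. Ghavamzadeh, B. Kveton, C. Szepesvári and Z. Wen. Online learning to rank in stochastic click models. ICML, 2017.

[4] T. Lattimore, B. Kveton, S. Li and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. NeurIPS, 2018.

[5] S. Li, T. Lattimore and C. Szepesvári. Online learning to rank with features. ICML, 2019.

[6] Y. Jia, H. Wang, S. Guo and H. Wang. PairRank: Online pairwise learning to rank by divide-and-conquer. WWW, 2021.

[7] T. Joachims. Optimizing search engines using clickthrough data. KDD, 2002.

[8] F. Radlinski and T. Joachims. Minimally invasive randomization for collecting unbiased preferences from clickthrough logs. AAAI, 2006.

[9] T. Joachims, A. Swaminathan and T. Schnabel. Unbiased learning-to-rank with biased feedback. WSDM, 2017.

[10] A. Vardasbi, H. Oosterhuis and M. de Rijke. When inverse propensity scoring does not work: Affine corrections for unbiased learning to rank. CIKM, 2020.

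[11] Y. Saito. Unbiased pairwise learning from biased implicit feedback. ICTIR, 2020.

[12] H. Oosterhuis. Reaching the end of unbiasedness: Uncovering implicit limitations of click-based learning to rank. ICTIR, 2022.

[13] G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.

[14] A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

[15] B. van Rooyen and R. Williamson. A theory of learning with corrupted labels. JMLR, 2018.

[16] I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS, 2019.

[17] I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.

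[18] G. Chandrasekaran, V. Kontonis, K. Stavropoulos and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS, 2024.

[19] I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT, 2022.

[20] R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT, 2022.

[21] I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS, 2022. arXiv:2207.14266.

[22] I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

[23] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. Journal of the ACM, 2009.

[24] Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehlé. Classical hardness of learning with errors. STOC, 2013.

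[25] D. Micciancio. On the hardness of learning with errors with binary secrets. Theory of Computing, 2018.

[26] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[27] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
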